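# SHARP DETERMINISTIC BOUNDS FOR THE USE OF THE LINEAR OPERATOR IN A DEMIMETRIC SPLIT FIXED POINT AND EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how often the linear operator $A$ and its adjoint must be applied to solve, with residual $\varepsilon$, a split common fixed point problem for demimetric mappings $S$ and $T$ with a mixed equilibrium constraint. Suppose that $\|A\|\le a$ with $a\ge1$ known, that a solution lies within distance $R$ of the starting point, and that $\varepsilon\le R/72$. For deterministic methods in infinite-dimensional Hilbert spaces the worst-case answer is, up to absolute constants,
$$\frac{aR}{\varepsilon}+\kappa_S\frac{aR^2}{\varepsilon^2}+\kappa_T\frac{a^2R^2}{\varepsilon^2}.$$
Here $\kappa=\min\{1,\sqrt{L^2-1}\}$, where $L\in[1,\infty]$ is a Lipschitz bound for the quasi-nonexpansive relaxation of the mapping concerned. The lower bound holds even if any finite number of evaluations of $S$, $T$ and the equilibrium resolvent is free. The upper bound is attained by an algorithm that uses neither $R$ nor the Lipschitz bounds. It evaluates $S$ and the resolvent $O(R^2/\varepsilon^2)$ times, independently of $a$. If $I-S$ and $I-T$ are demiclosed at zero, a continuation of the algorithm converges strongly.

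*Key words and phrases:* Split common fixed point problem; Demimetric mappings; Equilibrium problem; Oracle complexity; Lower bounds.

*2020 Mathematics Subject Classification.* 47J25, 65J15, 65K15, 90C60.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces and let $\beta<1$. Following Takahashi [19], a mapping $S:H_1\to H_1$ with $Fix(S)\ne\emptyset$ is called $\beta$-demimetric if
$$\langle x-Sx,x-p\rangle\ge\frac{1-\beta}{2}\|x-Sx\|^2\qquad\forall\,x\in H_1,\ p\in Fix(S). \tag{1.1}$$
Equivalently, the relaxation $\beta I+(1-\beta)S$ is quasi-nonexpansive. Let $T:H_2\to H_2$ be $\mu$-demimetric and let $A:H_1\to H_2$ be bounded and linear. The split common fixed point problem of Censor and Segal [6] asks for $x\in Fix(S)$ with $Ax\in Fix(T)$.

Wang [20] treated directed mappings, and Chen *et al.* [8] demimetric ones, by the self-adaptive iteration
$$z_n=x_n-Sx_n+A^*(I-T)Ax_n,\qquad x_{n+1}=x_n-\alpha\,\frac{\|x_n-Sx_n\|^2+\|(I-T)Ax_n\|^2}{\|z_n\|^2}\,z_n. \tag{1.2}$$

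In 2024, Olona, Maharaj and Narain [17] added an equilibrium constraint in the sense of [2]. Let $C\subset H_1$ be closed and convex, $F:C\times C\to\mathbb R$ and $\phi:C\to\mathbb R$. Write $MEP(F,\phi)$ for the set of $x\in C$ with $F(x,y)+\phi(y)-\phi(x)\ge0$ for all $y\in C$. Their problem is to find a point of
$$\Gamma=\{x\in Fix(S)\cap MEP(F,\phi):Ax\in Fix(T)\}. \tag{1.3}$$
They combine (1.2) with a resolvent step, a viscosity step, and an inertial step intended to speed it up.

These methods apply $A$ and $A^*$ each time they evaluate $S$ and $T$. If $\|A\|\le a$, $a\ge1$, and a solution lies within distance $R$ of $x_0$, the usual Fejér estimate shows that (1.2), with suitable $\alpha$, reaches residual $\varepsilon$ in $O(a^2R^2/\varepsilon^2)$ steps. Often $A$ is the expensive part of the problem. We therefore ask:

*How many applications of $A$ and $A^*$ are necessary, and can extra work with the demimetric mappings replace them?*

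Let $L_S,L_T\in[1,\infty]$ be Lipschitz bounds for $\beta I+(1-\beta)S$ and $\mu I+(1-\mu)T$. The value $\infty$ means that no continuity is assumed. Put
$$\kappa_S=\min\Big\{1,\sqrt{L_S^2-1}\Big\},\qquad\kappa_T=\min\Big\{1,\sqrt{L_T^2-1}\Big\},$$
$$\mathcal Q=\frac{aR}{\varepsilon}+\kappa_S\frac{aR^2}{\varepsilon^2}+\kappa_T\frac{a^2R^2}{\varepsilon^2}. \tag{1.4}$$
Theorem 3.3 shows that $O(\mathcal Q)$ applications suffice for $\varepsilon\le R$. Theorem 3.7 shows that, for $\varepsilon\le R/72$ and infinite-dimensional spaces, every deterministic method needs $\mathcal Q/3000$ of them in the worst case, however large a finite number of evaluations it makes.

In this setting the two mappings play different roles. For an arbitrary demimetric $T$, the order of (1.2) cannot be improved, by inertia or otherwise. If $L_T=1$, a factor $a$ can be saved even when $S$ is discontinuous. The order $aR/\varepsilon$ is possible exactly when $\kappa_S=O(\varepsilon/R)$ and $\kappa_T=O(\varepsilon/(aR))$.

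The first term of (1.4) is the classical complexity of linear equations, due to Nemirovsky [16]. The idea of saving expensive operations by repeating cheap ones is Lan's gradient sliding. For convex minimization, Lan, Lee and Zhou [11] used it to obtain $O(1/\varepsilon)$ communication rounds with $O(1/\varepsilon^2)$ subgradients, and Zhang and Jaillet [21] allowed several time scales. Our inner procedure adapts these ideas and the primal-dual extrapolation of [7]. Those analyses use convexity to pass to an averaged point. For a demimetric mapping, an average of almost fixed points need not be almost fixed, and the last two terms of (1.4) measure the cost of this failure.

For one nonexpansive mapping, the optimal number of evaluations has order $R/\varepsilon$ [12, 18]. Lipschitz constants slightly above one are studied by Luke, Thao and Tam [13] under error bounds, and by Diakonikolas [9] for a single mapping that need not be quasi-nonexpansive. A square root similar to ours occurs in the gradient complexity of almost convex minimization [3]. Our hard problems are related to the nonconvex chains of Carmon *et al.* [4], but their lower bounds count gradient evaluations, whereas ours must survive an unbounded number of free evaluations. Linear rates for split problems under regularity assumptions are given in [5]; we make no such assumption. To our knowledge, the last two terms of (1.4) are new, both as upper and as lower bounds.

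Section 2 collects notation and two lemmas. Section 3 contains the algorithm and both bounds. Section 4 discusses special cases.

## 2. PRELIMINARIES

We write $P_D$ for the metric projection onto a closed convex set $D$. A mapping $B$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $Bx_n\to0$ imply $Bx=0$. This holds for $B=I-U$ when $U$ is nonexpansive.

Fix $r>0$. The resolvent $J=T_r^{F,\phi}$ sends $x$ to the point $z\in C$ such that
$$F(z,y)+\phi(y)-\phi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall\,y\in C.$$

**Definition 2.1.** Put $B_1=(1-\beta)(I-S)$, $B_2=I-J$, $B_3=(1-\mu)(I-T)$ and
$$\rho_1(x)=\|B_1x\|,\qquad\rho_2(x)=\|B_2x\|,\qquad\rho_3(x)=\|B_3Ax\|.$$
A point $x$ is an *$\varepsilon$-solution* if $\rho_i(x)\le\varepsilon$ for $i=1,2,3$.

**Definition 2.2.** A *deterministic method* successively requests values of $S$, $T$, $J$, $A$ or $A^*$. Each request, the decision to stop and the output may depend in any way on the earlier answers. A request to $A$ or $A^*$ is a *product*, and any other request is an *evaluation*.

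**Lemma 2.1.** *Let $B$ be a self-mapping of a Hilbert space. If $I-B$ is quasi-nonexpansive and $Bp=0$, then*
$$2\langle Bx,x-p\rangle\ge\|Bx\|^2. \tag{2.1}$$
*If $I-B$ is $L$-Lipschitz and $\eta=L^2-1$, then*
$$2\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2-\eta\|x-y\|^2. \tag{2.2}$$

*Proof.* Expand $\|x-p-Bx\|^2$ and $\|x-y-(Bx-By)\|^2$. ∎

In the first case, the zeros of $B$ are exactly the points $p$ satisfying (2.1) for all $x$. They therefore form a closed convex set.

The next lemma describes Haugazeau's step [10], for which an explicit formula is given in [1].

**Lemma 2.2.** *Let $\Gamma\subset H_1$ be nonempty, closed and convex, and let $p=P_\Gamma x_0$. For each $n$ let $D_n\supset\Gamma$ be a closed half-space or $H_1$, and put*
$$W_n=\{v:\langle x_0-x_n,v-x_n\rangle\le0\},\qquad x_{n+1}=P_{D_n\cap W_n}x_0. \tag{2.3}$$
*Then, with $d_n=\operatorname{dist}(x_n,D_n)$,*
$$\|x_n-x_0\|^2+d_n^2\le\|x_{n+1}-x_0\|^2,\qquad\|x_n-x_0\|^2+\|x_n-p\|^2\le\|p-x_0\|^2.$$
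*In particular, $\sum_n d_n^2\le\|p-x_0\|^2$.*

*Proof.* We have $W_0=H_1$. If $\Gamma\subset W_n$, the characterization of the projection gives $\Gamma\subset D_n\cap W_n\subset W_{n+1}$. Every $v\in W_n$ satisfies $\|x_n-x_0\|^2+\|v-x_n\|^2\le\|v-x_0\|^2$. Take $v=x_{n+1}$ and $v=p$. ∎

## 3. MAIN RESULTS

We work under the following assumptions.

(B1) $S:H_1\to H_1$ is $\beta$-demimetric and $T:H_2\to H_2$ is $\mu$-demimetric. The mappings $I-B_1$ and $I-B_3$ have Lipschitz bounds $L_S,L_T\in[1,\infty]$.

(B2) $J$ is single-valued, defined on $H_1$ and firmly nonexpansive, and $Fix(J)=MEP(F,\phi)$.

(B3) $A$ is linear and $\|A\|\le a$, where $a\ge1$.

(B4) $\Gamma\ne\emptyset$ and $\operatorname{dist}(x_0,\Gamma)\le R$.

Assumption (B2) holds under the usual conditions on a monotone $F$ and a convex $\phi$; see [17, Lemma 2.3]. We use nothing else about the equilibrium problem.

### 3.1. The algorithm

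Increasing $a$ by a factor of at most two, we assume in this subsection that $a$ is a power of two. Put $\kappa=\max\{\kappa_T,\kappa_S/a\}$. On $H_1\times H_2$ define
$$K(x,y)=\frac{a^{-1}Ax-y}{\sqrt2},\qquad G_i(x,y)=(B_ix,0)\quad(i=1,2),\qquad G_3(x,y)=\big(0,a^{-1}B_3(ay)\big).$$
Then $\|K\|\le1$, and $\ker K$ consists of the points $\hat x=(x,a^{-1}Ax)$. Each $G_i$ satisfies (2.1) with respect to $\hat p$ for every $p\in\Gamma$. It also satisfies (2.2), with $\eta_1=L_S^2-1$, $\eta_2=0$ and $\eta_3=L_T^2-1$ respectively, whenever this constant is finite.

In the following procedure each operator is called with its own period, at the mean of the iterates of its previous period.

**Procedure Sweep$(x,N)$.** The input is $x\in H_1$ and a power of two $N\ge1$.

**Initialization:** Let $\mathcal I=\{1,2,3\}$ if $N\ge a$, and $\mathcal I=\{3\}$ otherwise. Let $\mathcal I_0=\mathcal I\cup\{0\}$. The periods are
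$$\pi_0=N,\qquad\pi_1=\pi_2=a^2,\qquad\pi_3=1.$$
The $k$-th block of index $i$ is $\{j:(k-1)\pi_i<j\le k\pi_i\}$. Set $u_0=v_{i,0}=\hat x$ and $\lambda_0=0$.

**Step 1:** For $j=1,\dots,N^2$, with $k(i)=\lceil j/\pi_i\rceil$, define $u_j$ by
$$u_{j-1}-u_j=\sum_{i\in\mathcal I_0}\frac1{\pi_i}\big(u_j-v_{i,k(i)-1}+g_{i,k(i)}\big). \tag{3.1}$$
Here $v_{i,k}$ is the mean of the $u_j$ over the $k$-th block of index $i$, and
$$g_{i,k}=\tfrac12G_iv_{i,k-1}\quad(i\in\mathcal I),\qquad g_{0,k}=K^*(\lambda_{k-1}+Kv_{0,k-1}),\qquad\lambda_k=\lambda_{k-1}+Kv_{0,k}.$$
Let $V_{i,k}$ be the mean of $\|u_j-v_{i,k}\|^2$ over the same block.

**Step 2:** Call $t\in\{1,\dots,N^2\}$ a *checkpoint* if it is a multiple of $\max_{i\in\mathcal I_0}\pi_i$. For a checkpoint $t$ put
$$E_t=\|u_t-u_0\|^2+\|\lambda_{t/N}\|^2+\sum_{i\in\mathcal I_0}\Big(\|v_{i,t/\pi_i}-u_0\|^2+\sum_{k=1}^{t/\pi_i}V_{i,k}\Big)+\frac14\sum_{i\in\mathcal I}\sum_{k=0}^{t/\pi_i-1}\|G_iv_{i,k}\|^2.$$
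Choose a checkpoint $t$ at which $E_t$ takes its largest value $E$, and set
$$(e',e'')=u_0-u_t+\sum_{i\in\mathcal I_0}(u_0-v_{i,t/\pi_i}),\qquad z=e'+a^{-1}A^*e''.$$

**Step 3:** Return the set $D=\{p\in H_1:2\langle z,x-p\rangle\ge E\}$ and a point $y$. If $N=1$, take $y=x$. Otherwise $y$ is the first component of $\bar u=N^{-2}\sum_{j=1}^{N^2}u_j$.

**Remark 1.** Equation (3.1) is explicit, since $u_j$ has a scalar coefficient and all other terms depend on earlier iterates. A sweep uses at most $2N+2$ products, $N^2$ evaluations of $T$, and $N^2/a^2$ evaluations of each of $S$ and $J$.

**Lemma 3.1.** *Let $d=\operatorname{dist}(x,D)$. Then $\Gamma\subset D$, $E\le40d^2$ and $\|y-x\|\le\sqrt E\le7d$.*

*Proof.* Let $w\in\ker K$, and take the inner product of (3.1) with $2(u_j-w)$. The left side is at most $\|u_{j-1}-w\|^2-\|u_j-w\|^2$.

On the right side, sum the terms of index $i$ over their $k$-th block. With $v=v_{i,k-1}$ and $v'=v_{i,k}$, the result is
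$$2V_{i,k}+\|v'-w\|^2-\|v-w\|^2+\big[\|v'-v\|^2+2\langle g_{i,k},v'-w\rangle\big].$$
For $i\in\mathcal I$, completing the square shows that the bracket is at least $\langle G_iv,v-w\rangle-\frac14\|G_iv\|^2$. For $i=0$, since $\|K\|\le1$ and $Kw=0$, the bracket is at least
$$\|Kv'-Kv\|^2+2\langle\lambda_{k-1}+Kv,Kv'\rangle=\|Kv\|^2+\|\lambda_k\|^2-\|\lambda_{k-1}\|^2.$$
The periods are powers of two, so a checkpoint $t$ ends a block of every index in $\mathcal I_0$. Summing over $j\le t$ gives
$$\begin{aligned}&\|u_t-w\|^2+\|\lambda_{t/N}\|^2+\sum_{i\in\mathcal I_0}\Big(\|v_{i,t/\pi_i}-w\|^2+\sum_{k=1}^{t/\pi_i}V_{i,k}\Big)\\&\quad+\sum_{i\in\mathcal I}\sum_{k=0}^{t/\pi_i-1}\Big(\langle G_iv_{i,k},v_{i,k}-w\rangle-\tfrac14\|G_iv_{i,k}\|^2\Big)\le(1+|\mathcal I_0|)\|u_0-w\|^2.\end{aligned} \tag{3.2}$$

Now take $w=\hat p$ with $p\in\Gamma$, and the checkpoint chosen in Step 2. Apply (2.1), and use the identity
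$$\|v-w\|^2-\|u_0-w\|^2=\|v-u_0\|^2-2\langle u_0-v,u_0-w\rangle$$
for $v=u_t$ and $v=v_{i,t/\pi_i}$. We obtain
$$E\le2\langle(e',e''),\hat x-\hat p\rangle=2\langle z,x-p\rangle.$$
Hence $\Gamma\subset D$.

The vector $(e',e'')$ is a sum of at most five vectors whose squared norms occur in $E$. Thus $\|z\|^2\le2\|(e',e'')\|^2\le10E$. If $E=0$, then $D=H_1$. If $E>0$, then $z\ne0$ because $\Gamma\ne\emptyset$, and $d^2=E^2/(4\|z\|^2)\ge E/40$.

Finally, let $i\in\mathcal I_0$ have the longest period. The mean of $\|u_j-u_0\|^2$ over its $k$-th block is $V_{i,k}+\|v_{i,k}-u_0\|^2\le E_{k\pi_i}\le E$. Therefore
$$\frac1{N^2}\sum_{j=1}^{N^2}\|u_j-u_0\|^2\le E, \tag{3.3}$$
and $\|y-x\|\le\sqrt E$ follows by convexity. ∎

No continuity has been used so far. The next lemma shows that, for $N$ below $1/\kappa$, a large residual at $y$ forces $D$ to be far from $x$.

**Lemma 3.2.** *If $N=1$ or $N\kappa<1$, then $N\rho_i(y)\le140\,a\,d$ for every $i\in\mathcal I$.*

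*Proof.* Put $M_i=N^2/\pi_i$ and $w=\hat y$. For $i\in\mathcal I$,
$$M_i\|G_iw\|^2=(N/a)^2\rho_i(y)^2.$$
Since $464\cdot40<140^2$, it suffices to prove $M_i\|G_iw\|^2\le464E$. If $N=1$, then $w=u_0$, $M_i=1$ and $\|G_iu_0\|^2\le4E$.

Let $N\ge2$ and $N\kappa<1$. Then $\kappa_T<1$, so $\eta_3M_3=(N\kappa_T)^2<1$. If $1\in\mathcal I$, then $N\ge a$, so $\kappa_S<1$ and $\eta_1M_1=(N\kappa_S/a)^2<1$. Thus $\eta_iM_i\le1$ for all $i\in\mathcal I$.

Lemma 3.1 gives $\|u_0-w\|^2\le2\|x-y\|^2\le2E$. Moreover $K\bar u=\lambda_N/N$, so
$$\|\bar u-w\|=\sqrt2\,\|K\bar u\|\le\sqrt{2E}/N.$$
Fix $i\in\mathcal I$ and write $M=M_i$ and $v_k=v_{i,k}$. Sums over $k$ below run from $0$ to $M-1$. Since $1\le M\le N^2$,
$$\Big\|\sum_k(v_k-w)\Big\|=\|M(\bar u-w)+u_0-v_M\|\le(\sqrt{2M}+1)\sqrt E\le\sqrt{6ME}.$$
By (3.3) and convexity, $\sum_k\|v_k-u_0\|^2\le ME$. Minkowski's inequality then gives
$$\sum_k\|v_k-w\|^2\le(1+\sqrt2)^2ME\le6ME.$$

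Put $b_k=G_iv_k$ and $b=G_iw$. From (2.2) and $\|b_k-b\|^2\ge\frac12\|b\|^2-\|b_k\|^2$ we get
$$\begin{aligned}\sum_k\Big(\langle b_k,v_k-w\rangle-\tfrac14\|b_k\|^2\Big)&\ge\frac M4\|b\|^2-\|b\|\sqrt{6ME}-3\eta_iME-\frac34\sum_k\|b_k\|^2\\&\ge\frac M8\|b\|^2-15E-\frac34\sum_k\|b_k\|^2.\end{aligned}$$
The last step uses $\|b\|\sqrt{6ME}\le\frac M8\|b\|^2+12E$.

Sum these inequalities over $i\in\mathcal I$. By (3.2) with $t=N^2$, the left sides add up to at most $5\|u_0-w\|^2\le10E$. The sum of all the $\|b_k\|^2$ is at most $4E$. Hence
$$\frac18\sum_{i\in\mathcal I}M_i\|G_iw\|^2\le10E+45E+3E=58E.\qquad∎$$

Since $\kappa$ is usually unknown, the length of the sweep is chosen self-adaptively.

**Algorithm 1.**

**Initialization:** Choose $x_0\in H_1$ and $\varepsilon>0$, and set $N_0=1$.

**Step 1:** Obtain $D_n$ and $y_n$ from Sweep$(x_n,N_n)$, and compute $\rho_3(y_n)$.

**Step 2:** If $\rho_3(y_n)>\varepsilon$, go to Step 3. Otherwise compute $B_1y_n$ and $B_2y_n$. If $y_n$ is an $\varepsilon$-solution, return it and stop. If it is not, choose $i\in\{1,2\}$ with $\rho_i(y_n)>\varepsilon$ and put
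$$D'_n=\{p:2\langle B_iy_n,y_n-p\rangle\ge\|B_iy_n\|^2\}.$$
Replace $D_n$ by $D_n'$ if $D_n'$ is farther from $x_n$.

**Step 3:** Define $x_{n+1}$ by (2.3), and let $d_n=\operatorname{dist}(x_n,D_n)$. Call stage $n$ *successful* if $140\,a\,d_n\ge N_n\varepsilon$. Set $N_{n+1}=2N_n$ if it is successful and $N_{n+1}=N_n/2$ otherwise. Return to Step 1.

**Theorem 3.3.** *Suppose that* (B1)–(B4) *hold and $0<\varepsilon\le R$. Then Algorithm 1, which uses only the parameters $a,\beta,\mu,\varepsilon$, is well defined and returns an $\varepsilon$-solution after*

(i) *$O(\mathcal Q)$ products;*

(ii) *$O(R^2/\varepsilon^2)$ evaluations of $S$ and of $J$;*

(iii) *$O(a^2R^2/\varepsilon^2)$ evaluations of $T$.*

*The implied constants are absolute.*

*Proof.* Lemma 3.1 and (2.1) give $\Gamma\subset D_n$, so $\sum d_n^2\le R^2$ by Lemma 2.2. Whenever $D_n'$ is formed,
$$\frac\varepsilon2<\operatorname{dist}(y_n,D_n')\le\|y_n-x_n\|+\operatorname{dist}(x_n,D'_n)\le8d_n. \tag{3.4}$$
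This therefore happens at most $256R^2/\varepsilon^2$ times.

We claim that a stage with $N_n=1$ or $N_n\kappa<1$ either stops or is successful. If $\rho_i(y_n)>\varepsilon$ for some $i\in\mathcal I$, this follows from Lemma 3.2. Otherwise, if the stage does not stop, then $N_n<a$ and $D_n'$ is formed, so (3.4) gives success. In particular, the value $N_n=1$ is never halved, and the algorithm is well defined.

Put $\Lambda=140aR/\varepsilon$. Suppose that stages $0,\dots,q$ are executed, and let $\mathcal S$ be the set of successful stages before stage $q$. Then
$$\sum_{n\in\mathcal S}N_n^2\le\Lambda^2.$$
For $s=1,2$ let $\Sigma_s=\sum_{n\le q}N_n^s$. The update rule gives
$$\Sigma_s\le1+2^s\sum_{n\in\mathcal S}N_n^s+\tfrac12\Sigma_s. \tag{3.5}$$
Hence $\Sigma_2\le2+8\Lambda^2$, and the algorithm stops.

A value $N$ with $2N\kappa<1$ cannot arise by halving, because of the claim. By induction on $N$, each such value is used at most once. The successful stages with these values have distinct powers of two $N_n\le\Lambda$, whose sum is at most $2\Lambda$. Every other stage has $N_n\le2\kappa N_n^2$. Thus (3.5) yields
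$$\Sigma_1\le2+8\Lambda+8\kappa\Lambda^2=O(\mathcal Q).$$

By Remark 1 there are at most $5\Sigma_1$ products and $2\Sigma_2$ evaluations of $T$. Each of $S$ and $J$ is evaluated at most $\Sigma_2/a^2+256R^2/\varepsilon^2+1$ times. ∎

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, modify Algorithm 1 as follows. Instead of stopping, record $y_n$, define $x_{n+1}$ by* (2.3), *set $N_{n+1}=1$, halve $\varepsilon$ and continue. Then each tolerance is reached at a total cost bounded as in Theorem 3.3 for that tolerance. If $I-S$ and $I-T$ are demiclosed at zero, then $x_n$ and $y_n$ converge strongly to $p=P_\Gamma x_0$.*

*Proof.* We still have $\sum d_n^2\le R^2$, so the preceding proof applies to each tolerance. The resulting bounds sum geometrically.

Also $\|y_n-x_n\|\le7d_n\to0$. The recorded points are bounded and their residuals tend to zero. By demiclosedness, a subsequence of them converges weakly to some $p'\in\Gamma$, and so do the corresponding $x_n$. The sequence $\|x_n-x_0\|$ is nondecreasing, so its limit is at least $\|p'-x_0\|\ge\|p-x_0\|$. Lemma 2.2 now gives $\|x_n-p\|\to0$. ∎

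### 3.2. The lower bound

We construct a mapping whose almost fixed points lie along slightly bent curves. Its true fixed point set is convex, but the small displacement that makes it so can be hidden from any finite set of evaluations.

Let $0\le\gamma\le\frac13$. Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with exactly one zero $\theta\in(0,1)$. Let $\Delta_1,\dots,\Delta_m$ be bounded open intervals containing $\theta$.

Fix $2m+1$ orthonormal vectors in a Hilbert space, and denote the corresponding coordinates of $x$ by $\xi,\sigma_1,\nu_1,\dots,\sigma_m,\nu_m$. We call $(\sigma_i,\nu_i)$ the $i$-th *cell*. Put
$$h_i(x)=\min\big\{|\sigma_i|+2^{-i}\operatorname{dist}(\xi,\mathbb R\setminus\Delta_i),\ \max\{1-\sigma_i,0\}\big\}.$$
Let $U$ act as the identity on the orthogonal complement of these vectors, and on the coordinates by
$$\xi\mapsto\xi-\psi(\xi),\qquad\sigma_i\mapsto\sigma_i+\gamma^2h_i,\qquad\nu_i\mapsto\gamma h_i. \tag{3.6}$$

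**Lemma 3.5.** *The mapping $U$ is quasi-nonexpansive and $\sqrt{1+5\gamma^2}$-Lipschitz, and $I-U$ is demiclosed at zero. Every point with $\xi=\theta$ and $(\sigma_i,\nu_i)=(1,0)$ for all $i$ is fixed.*

*Proof.* For two points $x,x'$, the vectors $h=(h_i(x))$ and $h'=(h_i(x'))$ satisfy
$$\|h-h'\|\le\|\sigma-\sigma'\|+\frac{|\xi-\xi'|}{\sqrt3}\le\frac2{\sqrt3}\|x-x'\|.$$
Since $\xi\mapsto\xi-\psi(\xi)$ is 1-Lipschitz,
$$\|Ux-Ux'\|^2\le\|x-x'\|^2+2\gamma^2\|x-x'\|\,\|h-h'\|+2\gamma^2\|h-h'\|^2\le(1+5\gamma^2)\|x-x'\|^2.$$
The stated points are clearly fixed. The mapping $I-U$ is a continuous function of finitely many coordinates, so it is demiclosed.

If $\gamma=0$, then $U$ is nonexpansive. Let $\gamma>0$. Since $\theta\in\Delta_i$, a point is fixed exactly when $\xi=\theta$, $\sigma_i\ge1$ and $\nu_i=0$ for all $i$. Let $\sigma_i^*$ be the coordinates of such a point. For any $x$, either $h_i=0$ or $0<h_i\le\sigma_i^*-\sigma_i$. Hence
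$$(\sigma_i+\gamma^2h_i-\sigma_i^*)^2+\gamma^2h_i^2-(\sigma_i-\sigma_i^*)^2=\gamma^2h_i\big[(1+\gamma^2)h_i-2(\sigma_i^*-\sigma_i)\big]\le0.$$
Together with $|\xi-\psi(\xi)-\theta|\le|\xi-\theta|$, this proves that $U$ is quasi-nonexpansive. ∎

Write $s_i=\sigma_i-\nu_i$, $t_i=\sigma_i+\nu_i$ and $t_0=1$. The operator $A$ will impose the relations $s_i=t_{i-1}$. The next lemma is a discrete form of the Modica–Mortola estimate for a phase transition [14]. It is the source of the square root in (1.4).

**Lemma 3.6.** *If $\sigma_m=0$, then*
$$\Big(\sum_{i=1}^m(t_{i-1}-s_i)^2\Big)^{1/2}+2\|x-Ux\|\ge\max\{1/m,\gamma\}^{1/2}.$$

*Proof.* Put $\sigma_0=1$, $\nu_0=h_0=0$ and $\omega_i=\gamma h_i-\nu_i$. Then $\sum\omega_i^2\le\|x-Ux\|^2$, and
$$X_i:=\sigma_{i-1}-\sigma_i+\gamma(h_{i-1}+h_i)=(t_{i-1}-s_i)+\omega_{i-1}+\omega_i.$$
It therefore suffices to show that $\sum X_i^2\ge\max\{1/m,\gamma\}$. Since $\sum X_i\ge1$, we have $\sum X_i^2\ge1/m$.

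The function $\chi(\sigma)=\min\{|\sigma|,\max\{1-\sigma,0\}\}$ is nonnegative and 1-Lipschitz, and $\chi(\sigma_i)\le h_i$ for $0\le i\le m$. Suppose that $\delta=\sigma_{i-1}-\sigma_i>0$. Then $2\chi\le h_{i-1}+h_i+\delta$ on $[\sigma_i,\sigma_{i-1}]$, so
$$4\gamma\int_{\sigma_i}^{\sigma_{i-1}}\chi\le2\gamma\delta(h_{i-1}+h_i)+2\gamma\delta^2\le X_i^2.$$
These intervals cover $[0,1]$. Hence $\sum X_i^2\ge4\gamma\int_0^1\chi=\gamma$. ∎

**Theorem 3.7.** *Let $H_1,H_2$ be infinite-dimensional and $x_0=0$. Fix $a\ge1$, $\beta,\mu<1$, $L_S,L_T\in[1,\infty]$ and $0<\varepsilon\le R/72$. Consider the problems satisfying* (B1)–(B4) *in which $J=I$, the mappings $S,T$ are Lipschitz, and $I-S$, $I-T$ are demiclosed at zero. Suppose that a deterministic method returns an $\varepsilon$-solution of each of them after finitely many requests. Then it uses at least $\mathcal Q/3000$ products on one of them.*

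*Proof.* The case $J=I$ corresponds to $C=H_1$, $F=0$, $\phi=0$. If $U$ is quasi-nonexpansive, then $S=I-(I-U)/(1-\beta)$ is $\beta$-demimetric with $I-B_1=U$, and evaluating $S$ is equivalent to evaluating $U$. The same applies to $T$, so we may assume $\beta=\mu=0$. Conjugating $S$ and $T$ by a dilation shows that only the ratio $R/\varepsilon$ matters.

**Part 1: two families of problems.** Each family is specified by an integer $c\ge2$, numbers $\gamma$ and $a_*$, and an infinite matrix $(\alpha_{jl})_{j,l\ge0}$. The matrix has norm at most $a$, and $\alpha_{jl}=0$ for $|j-l|>3$.

A problem *of length* $n\ge c$ uses orthonormal vectors $e_0,\dots,e_n\in H_1$ and $f_0,\dots,f_n\in H_2$, and the operator
$$Ax=\sum_{j,l\le n}\alpha_{jl}\langle x,e_l\rangle f_j.$$
It also uses a mapping $U$ of the form (3.6) with $\lfloor n/c\rfloor$ cells. Coordinate number $0$ is $\xi$, and coordinates $ci-1$ and $ci$ are $\sigma_i$ and $\nu_i$. We verify the following for each $m\ge3$.

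(P1) A problem of length $n\le cm$ has a solution of squared norm at most $3m/a_*^2$.

(P2) If a problem of length $cm$ has an $\varepsilon$-solution orthogonal to all $e_l$ with $l>c(m-2)$, then $25\varepsilon^2\ge\max\{1/m,\gamma\}$.

*First family.* Let $\gamma=\kappa_S/3$, $a_*=1$, $\ell=\lfloor a\rfloor$ and $c=\ell+1$. Take $S=U$ on $H_1$. Name the coordinates $c(i-1)+1,\dots,ci$ as
$$w_{i,1},\dots,w_{i,\ell-1},\sigma_i,\nu_i,$$
and put $w_{i,0}=t_{i-1}/\sqrt{2\ell}$ and $w_{i,\ell}=s_i/\sqrt{2\ell}$. Consider the equations
$$\tfrac a2(w_{i,j}-w_{i,j-1})=0\qquad(i\ge1,\ 1\le j\le\ell).$$
Give each equation the number of the last coordinate that it involves, and let all remaining rows be zero. This is a lower triangular system $Ax=b$, where $b$ comes from the constant $t_0=1$. Each row involves at most four consecutive coordinates. Each $w_{i,j}$ occurs at most twice and $s_i^2+t_i^2=2(\sigma_i^2+\nu_i^2)$, so the matrix has norm at most $a$. Let $T$ be the constant mapping with value $b$.

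The values $\xi=\theta$, $\sigma_i=1$, $\nu_i=0$, $w_{i,j}=1/\sqrt{2\ell}$, truncated at coordinate $n$, give a solution. Its squared norm is at most $1+3m/2$, which proves (P1). For $n=cm$, the Cauchy–Schwarz inequality gives
$$\|Ax-b\|^2\ge\frac{a^2}{8\ell^2}\sum_{i=1}^m(t_{i-1}-s_i)^2\ge\frac18\sum_{i=1}^m(t_{i-1}-s_i)^2.$$
Since $\sqrt8+2<5$, Lemma 3.6 gives (P2).

*Second family.* Let $\gamma=\kappa_T/3$, $a_*=a$, $c=2$ and $S=I$. Now $U$ acts on $H_2$. Put $b=(f_1-f_2)/2$ and $Ty=U(y+b)-b$. Define the matrix by requiring that $Ax$ have the coordinates
$$\xi=a\langle x,e_0\rangle,\qquad s_1=0,\qquad t_i=s_{i+1}=a\langle x,e_{2i}\rangle\quad(i\ge1).$$
It has the required band structure and norm.

Taking $\langle x,e_0\rangle=\theta/a$ and $\langle x,e_{2i}\rangle=1/a$ for $2\le2i\le n$ proves (P1). For every $x$, the point $Ax+b$ satisfies $s_i=t_{i-1}$ in all cells. Under the orthogonality assumption of (P2) it also has $\sigma_m=0$. Lemma 3.6, applied to $Ax+b$, gives (P2).

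By Lemma 3.5, both families satisfy (B1)–(B3) and the additional conditions of the theorem.

**Part 2: answering the requests.** Suppose that the method uses at most $q$ products on every problem of the theorem. Fix one of the families, put
$$m=\lceil4q/c\rceil+3,$$
and rescale so that $R^2=3m/a_*^2$. By (P1), all its problems of length at most $cm$ are admissible. We choose one during the run, using the resisting oracle technique of [15].

We maintain a length $n$, the corresponding orthonormal vectors, and an open interval $\Delta$. The function $\psi$ is defined only outside $\Delta$. It equals $-|\Delta|/5$ at the left endpoint and $|\Delta|/5$ at the right endpoint. Initially $n=c$, $\Delta=\Delta_1=(0,1)$, and $\psi$ is constant on each side of $\Delta$.

*An evaluation involving $U$.* Let $\xi$ be coordinate $0$ of the argument of $U$. Replace $\Delta$ by its second or fourth open fifth, choosing one that does not contain $\xi$. Assign the prescribed values at the new endpoints, and extend $\psi$ affinely across the two gaps. The new slopes lie in $(0,1]$. Now $\psi(\xi)$ is defined, and we answer by (3.6) with the existing cells. The other mappings are constant or the identity, and are answered accordingly.

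*A product.* First increase $n$ by $4$. Choose the new orthonormal vectors orthogonal to all points requested so far in their space, including the present one. For every cell completed by this extension, let $\Delta_i$ be the current $\Delta$. Then answer using the new length.

These answers remain correct under all later extensions. For a product, the argument is orthogonal to every basis vector beyond the old length. By the band structure, only rows and columns already present contribute. For an evaluation, every later cell has $\sigma_i=\nu_i=0$ and $\xi\notin\Delta_i$ at the requested point. Thus $h_i=0$ there, and that cell does not change the value of $U$.

The function $\psi$ can always be completed. If $\Delta$ was reduced finitely often, interpolate affinely across it. Otherwise the intervals shrink to a point $\theta$, and we set $\psi(\theta)=0$. This point lies in all the intervals, because each contains the closure of the next. In both cases $\psi$ is nondecreasing and 1-Lipschitz, and its only zero lies in every $\Delta_i$.

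Consequently, any finite or infinite part of the run containing at most $q$ products is also part of the run on an admissible problem of length at most $c+4q$. So the method can neither request a $(q+1)$-st product nor continue forever. It stops with an output $x$ at a length
$$n\le c+4q\le c(m-2).$$
Extend the problem to length $cm$ as above, with the new vectors $e_l$ also orthogonal to $x$, and complete $\psi$. The method returns $x$ on this admissible problem, so (P2) applies.

**Part 3: counting.** From (P2) and $a_*^2R^2=3m$ we obtain the scale-invariant inequality
$$\frac{a_*^2R^2}{\varepsilon^2}\max\{1/m,\gamma\}\le75m.$$
Hence
$$m\ge\frac{a_*R}{9\varepsilon}\ge8,\qquad m\ge\frac{\gamma a_*^2R^2}{75\varepsilon^2}.$$
Since $m\le4q/c+4$ and $m\ge8$, we have $q\ge cm/8$. The first family has $c>a$ and the second has $c=2$. Together they give
$$q\ge\frac{aR}{72\varepsilon},\qquad q\ge\frac{\kappa_SaR^2}{1800\varepsilon^2},\qquad q\ge\frac{\kappa_Ta^2R^2}{900\varepsilon^2}.$$
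Therefore $\mathcal Q\le2772q$, which completes the proof. ∎

## 4. EXAMPLES

**Example 4.1.** The bound $L_S=1$ holds exactly when $S$ is $\beta$-strictly pseudocontractive. This includes nonexpansive mappings ($\beta=0$) and metric projections ($\beta=-1$). In the setting of Theorem 3.7, the extreme cases of (1.4) are as follows.

| $S$ | $T$ | Optimal order of the number of products |
|---|---|---|
| $\beta$-strictly pseudocontractive | $\mu$-strictly pseudocontractive | $aR/\varepsilon$ |
| $\beta$-demimetric | $\mu$-strictly pseudocontractive | $aR^2/\varepsilon^2$ |
| either class | $\mu$-demimetric | $a^2R^2/\varepsilon^2$ |

The equilibrium constraint does not change these orders. The mappings $Sx=-2x$ and $Tx=-3x$ tested in [17] have $\beta=\frac13$, $\mu=\frac12$ and $I-B_1=I-B_3=-I$. They belong to the first row, so they do not show the extra cost of the demimetric class.

**Example 4.2.** Consider the problems constructed for Theorem 3.7, and suppose that the exact projections onto $Fix(S)$ and $Fix(T)$ were available. In these problems $B_1$ and $B_3$ are 3-Lipschitz. Applying Theorem 3.3 to the two projections with tolerance $\varepsilon/3$ would therefore give an $\varepsilon$-solution after $O(aR/\varepsilon)$ products.

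Each of these projections is the strong limit of an iteration that evaluates only $S$, or only $T$ [1]. Nevertheless, if $\kappa_S$ or $\kappa_T$ is positive and fixed, Theorem 3.7 forces order $\varepsilon^{-2}$ products as $\varepsilon\to0$. Thus no deterministic rule for stopping those inner iterations preserves the order $\varepsilon^{-1}$ in the worst case.

**Remark 2.** Unlike (1.2), Algorithm 1 needs an upper bound for $\|A\|$. Its constants have not been optimized, and we make no claim about its numerical performance. Theorem 3.7 does not cover randomized methods or spaces of fixed finite dimension.
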